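\documentclass{amsart}
\usepackage{amssymb}

\begin{document}
\title[Balancedness and Borda]{Balanced Scoring Rules: A Short Proof of the Kelly--Qi Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A social choice correspondence is \textbf{balanced} if its choice set is unaffected when two individuals switch the same two adjacent alternatives in opposite directions. Kelly and Qi used this condition to single out the Borda rule among scoring rules with monotone, non-constant weights. We give a short proof, with no induction on the number of alternatives, for every fixed number $n\geq 2$ of individuals with strong orderings of $m\geq 2$ alternatives, except $m=n=3$. In that case the characterization is known to fail, and we determine which weights are balanced. For $m,n\geq 3$, we also obtain their tops-only and top-2-only theorems from a single argument.
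\end{abstract}

\maketitle

\section{Introduction}

We revisit the balancedness condition of Kelly and Qi (2018), in order to give a simpler proof of their characterization of the Borda rule.\medskip

There is a set $X$ of $m\geq 2$ \textbf{alternatives}, and there are $n\geq 2$ \textbf{individuals}, numbered $1,\dots ,n$. A \textbf{profile} $u$ assigns to each individual $i$ a strong (linear) ordering $u(i)$ of $X$, in which rank 1 is the top. A \textbf{social choice correspondence} $G$ assigns to every profile a non-empty choice set $G(u)\subseteq X$.\medskip

Suppose $i$ ranks $x$ immediately above $y$ and $j$ ranks $y$ immediately above $x$. Exchanging $x$ and $y$ in these two orderings, and changing nothing else, is the \textbf{transposition pair $(x,y)$ via $i$ and $j$}. We call $G$ \textbf{balanced} if no transposition pair ever alters the choice set.\medskip

A \textbf{scoring rule} is given by weights
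\begin{equation*}
s_{1}\leq s_{2}\leq \cdots \leq s_{m},\qquad s_{1}<s_{m}.
\end{equation*}
An alternative receives $s_{k}$ from each individual who puts it at rank $k$. Its \textbf{score} is the total received, and the alternatives with the \textit{lowest} score are chosen. The \textbf{Borda rule} has weights $s_{k}=k$.\medskip

\textbf{Theorem 1.} Let $m,n\geq 2$ and $(m,n)\neq (3,3)$. A scoring rule is balanced if and only if it is the Borda rule.\medskip

For $m,n\geq 3$ this is the result of Sections 4--7 of Kelly and Qi (2018), whose proof is the only earlier one we know.\footnote{All references are to the arXiv version. There the induction for $n>3$ is stated for $n=4,5,6$, and the passage to larger $n$ is described for $m=3$. The characterization is not stated for $n=2$.} They first show that $s_{1}\neq s_{2}$, so that the weights can be normalized. They then solve the four basis cases $(m,n)=(3,4)$, $(3,5)$, $(3,6)$, $(4,3)$, and carry out two inductions on $m$.\medskip

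The proof below needs no normalization, basis cases, or induction. It rests on one observation: if two individuals order a block of alternatives oppositely, balancedness lets us rearrange that block at will. We can then tell that an alternative is chosen without computing all the scores. One family of profiles handles every $n\neq 3$, and a second handles $n=3$.\medskip

Section 2, which is independent of the rest, treats tops-only and its extensions. Theorem 1 is proved in Sections 3, 5 and 6, and Section 4 settles the excluded case. No outside results are used.

\section{Tops-only and top-$k$}

Fix $k$ with $1\leq k<m$. An individual's \textbf{top set} is the unordered set of alternatives in that individual's first $k$ ranks, and $G$ is \textbf{top-$k$-only} if $G(u)$ depends only on the list of top sets. Two individuals \textbf{disagree} if their top sets differ. Let $\mathbf{D}$ be the set of profiles at which some two individuals disagree.\medskip

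\textbf{Theorem 2.} Let $m,n\geq 3$ and $1\leq k<m$. A balanced, top-$k$-only correspondence $G$ is constant on $\mathbf{D}$.\medskip

This contains Theorem 2 ($k=1$) and Theorem 3 ($k=2$) of Kelly and Qi, who also remark that their results extend to larger $k$.\medskip

\textbf{Proof:} \textbf{Step 1.} \textit{If $j$ and $l$ disagree, no third individual $i$ can affect the choice set.}\medskip

Fix all top sets except that of $i$, and let $f(A)$ be the choice set when $i$ has top set $A$. Write $x\sim y$ if $f(\tau A)=f(A)$ for all $A$, where $\tau $ is the permutation $(x\,y)$. This is an equivalence relation, since $(x\,z)=(x\,y)(y\,z)(x\,y)$ for distinct $x,y,z$.

Let $B\neq C$ be the top sets of $j$ and $l$. If $x$ and $y$ are both in $B$, or both outside $B$, then $x\sim y$. Indeed, $\tau A=A$ unless $A$ contains just one of them, say $x$. In that case top-$k$-only lets us put $x,y$ at ranks $k,k+1$ for $i$, and $y$ immediately above $x$ for $j$. The transposition pair turns $A$ into $\tau A$ and preserves $B$.

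Now pick $b\in B\setminus C$ and $c\in C\setminus B$. A transposition pair $(b,c)$ via $j$ and $l$, at ranks $k$ and $k+1$, replaces $B$ by $B^{\prime }=(B\setminus \{b\})\cup \{c\}$ and leaves the function $f$ unchanged. So the previous paragraph applies to $B^{\prime }$ too. Take a third alternative $e$. If $e\in B$, then $e,c\in B^{\prime }$ and $e\sim c$. If $e\notin B$, then $e,b\notin B^{\prime }$ and $e\sim b$. Either way a member of $B$ is equivalent to a non-member. Hence all alternatives are equivalent, and $f$ is constant.\medskip

\textbf{Step 2.} By Step 1, the orderings of any two individuals who disagree determine the choice set. Let $u,v\in \mathbf{D}$, and suppose first that $u(i)=v(i)$ for some $i$. Let $j$ disagree with $i$ at $u$, and let $l$ disagree with $i$ at $v$. We may assume $j\neq l$, since copying $u(j)$ to a third individual does not change $G(u)$. A profile giving $u(i),u(j),v(l)$ to $i,j,l$ then has choice set equal to both $G(u)$ and $G(v)$.

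For arbitrary $u,v\in \mathbf{D}$, take a profile $t$ with $t(1)=u(1)$ and $t(2)=v(2)$ at which individuals 1 and 3 disagree. Then $G(u)=G(t)=G(v)$. \ $\square $

\section{Balancedness and Borda}

The Borda rule is balanced, because a transposition pair moves each of its two alternatives up one rank and down one rank, and so changes no Borda score. For the converse, define the \textbf{gaps} of a scoring rule by
\begin{equation*}
d_{k}=s_{k+1}-s_{k},\qquad 1\leq k<m.
\end{equation*}
If the gaps are all equal, they are positive, and scores are an increasing affine function of Borda scores. So it suffices to show that balancedness forces equal gaps. For $m=2$ there is nothing to show.\medskip

For an ordering $r$ of a set $W\subseteq X$, let $r^{-1}$ denote its reverse.\medskip

\textbf{Lemma.} Let $G$ be balanced. Suppose $W$ occupies consecutive ranks for individual 1, in the order $r$, and consecutive (possibly different) ranks for individual 2, in the order $r^{-1}$. With the rest of the profile held fixed, the choice set is the same for all orderings $r$ of $W$.\medskip

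\textbf{Proof:} Alternatives adjacent in $r$ are adjacent, in the opposite order, in $r^{-1}$. Exchanging them in both is therefore a transposition pair. Any two orderings of $W$ are connected by exchanges of adjacent alternatives. \ $\square $

\section{Borda: $m=n=3$}

Example 3 of Kelly and Qi is the rule with weights $1,2,3.1$, which for $m=n=3$ is balanced but is not Borda. The Lemma identifies all such examples. This section is not needed for Theorem 1.\medskip

\textbf{Theorem 3.} For $m=n=3$, a scoring rule is balanced if and only if $0<d_{2}<2d_{1}$.\medskip

\textbf{Proof:} A transposition pair that uses the same two ranks for both individuals changes no score. In any other transposition pair, the two individuals have opposite orderings before and after. By this and the Lemma, the rule is balanced exactly when, for each ordering $t$, the choice set at $(r,r^{-1},t)$ does not depend on the ordering $r$ of $X$.

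Let $t$ be $abc$ and put $\delta =d_{1}-d_{2}=2s_{2}-(s_{1}+s_{3})$. Up to a common constant, the scores of $a,b,c$ are $0$, $d_{1}$, $d_{1}+d_{2}$, with $\delta $ added for the middle alternative of $r$. If $0<d_{2}<2d_{1}$, then $|\delta |<d_{1}$ and the choice set is always $\{a\}$. If $d_{2}=0$, then $\delta =d_{1}>0$, and $b$ is chosen when $a$ is in the middle but not when $b$ is. If $d_{2}>0$ and $d_{2}\geq 2d_{1}$, then $\delta <0$ and $d_{1}+\delta \leq 0$, and $b$ is chosen when $b$ is in the middle but not when $a$ is. \ $\square $

\section{Borda: $n\neq 3$}

\textbf{Proof of Theorem 1 for $n\neq 3$, $m\geq 3$:} Let the rule be balanced, and fix distinct alternatives $x,y,z$. Since $n-2\neq 1$, individuals $3,\dots ,n$ can be divided into groups of two or three (with no groups if $n=2$). Give each group orderings of the form
\begin{equation*}
\begin{array}{|c|c|}
\hline
x & y \\
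y & x \\
\vdots & \vdots \\ \hline
\end{array}
\qquad \text{or}\qquad
\begin{array}{|c|c|c|}
\hline
x & y & z \\
y & z & x \\
z & x & y \\
\vdots & \vdots & \vdots \\ \hline
\end{array}
\end{equation*}
From these individuals, $x$ and $y$ receive the same total $R$, and no alternative receives less.\medskip

Fix $p$ with $3\leq p\leq m$ and a set $W$ of $p$ alternatives containing $x$ and $y$. Let individuals 1 and 2 put $W$ in their first $p$ ranks, in the orders $r$ and $r^{-1}$. From these two, the $k$th alternative of $r$ receives
\begin{equation*}
c_{k}=s_{k}+s_{p+1-k},
\end{equation*}
and any alternative outside $W$ receives at least $2s_{p}\geq c_{k}$.\medskip

Let $c_{k}$ be least among $c_{1},\dots ,c_{p}$, and take any other index $l$. If $r$ has $x$ in position $k$ and $y$ in position $l$, then $x$ receives the least possible from both parts of the electorate, so $x$ is chosen. By the Lemma, $x$ is still chosen when $x$ and $y$ trade places in $r$. Hence $c_{l}+R\leq c_{k}+R$, and so all of $c_{1},\dots ,c_{p}$ are equal. The equation $c_{1}=c_{2}$ says that $d_{p-1}=d_{1}$. As this holds for $p=3,\dots ,m$, all gaps are equal. \ $\square $

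\section{Borda: $n=3$, $m>3$}

A single remaining individual need not give two alternatives the same lowest total, so here all three individuals help to make a tie.\medskip

\textbf{Proof of Theorem 1 for $n=3$, $m\geq 4$:} Let the rule be balanced, and fix $p$ with $4\leq p\leq m$. Take two alternatives $x,z$, a set $W$ of $p-2$ others, and some $y\in W$. For each ordering $r=w_{1}\cdots w_{p-2}$ of $W$, consider the following profile. Individual 1 begins with $x,r,z$, and individual 2 begins with $z,x,r^{-1}$. Individual 3 has $z,y,x$ at ranks $2,p-1,p$, which are distinct since $p\geq 4$. All remaining entries are filled in independently of $r$.
\begin{equation*}
\begin{array}{|c||c|c|c|}
\hline
\text{rank} & 1 & 2 & 3 \\ \hline
1 & x & z & \cdot \\
2 & w_{1} & x & z \\
\vdots & \vdots & \vdots & \vdots \\
p-1 & w_{p-2} & w_{2} & y \\
p & z & w_{1} & x \\
\vdots & \vdots & \vdots & \vdots \\ \hline
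\end{array}
\end{equation*}
Both $x$ and $z$ have score $\sigma =s_{1}+s_{2}+s_{p}$. By the Lemma, the choice set $C$ does not depend on $r$.\medskip

Every alternative scores at least $\sigma $ for some $r$. For a member of $W$, put it first in $r$, so that individuals 1 and 2 give it ranks $2$ and $p$. An alternative outside $W\cup \{x,z\}$ is below rank $p$ for both of them. Applying this to a member of $C$ shows that $x,z\in C$.\medskip

Now put $y$ first in $r$ and apply the transposition pair $(x,y)$ via 1 and 3. The score of $x$ changes by $d_{1}-d_{p-1}$, while that of $z$ stays at $\sigma $. Both are still chosen, so $d_{1}=d_{p-1}$. Similarly, putting $y$ last in $r$ and transposing $(x,y)$ via 2 and 3 gives $d_{2}=d_{p-1}$. As this holds for $p=4,\dots ,m$, all gaps are equal. \ $\square $\bigskip

Several ingredients above come from Kelly and Qi (2018). They enlarge the electorate with voting paradox triples, and their profiles for $n>3$ contain two individuals with opposite orderings. The positions of $x$ and $z$ in Section 6, and the two final transpositions, extend those in their basis case $m=4$. What we add is the free rearrangement of a whole block, which replaces their inductions and case-by-case score computations.\medskip

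Opposite orderings have long been used to cancel votes, as in McGarvey (1953). The Lemma is a fixed-population relative of the neutral reversal condition of Saari (2003), under which adding two individuals with opposite orderings has no effect. Ding, Holliday, and Pacuit (2025) study balancedness under the name Preferential Compensation. They show that, for strong orderings and a variable population, an equivalent condition together with neutral reversal characterizes the rules that depend only on majority margins. Young's (1974) characterization of the Borda rule also uses a variable population. Mihara (2017) characterizes Borda for a fixed population using a cancellation condition, but for social rankings rather than choice sets.

\end{document}
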